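# How Much Noise Does Persuasion-Based Sensor Design Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayin and Başar showed how to compute optimal linear-plus-noise signaling rules for a sensor that defends a linear quadratic Gaussian system against attackers of unknown type. We determine how far the added noise can be reduced within this class of rules. We measure noise by the number of independent Gaussian variables drawn, and let $d$ bound the dimension of the sensor's one-step prediction of the control-free state. Over $\kappa$ stages and against $|\Omega|$ attacker types, some optimal rule draws at most $(2d-1)\kappa/5+|\Omega|$ variables. Conversely, for every $d\ge3$ we construct a stable time-invariant plant, with singular process noise and one known attacker type, on which every optimal rule draws at least $\lfloor(2d-1)/5\rfloor\kappa-O(1)$ variables, even with unlimited memory. The worst-case noise rate is therefore exactly $(2d-1)/5$ whenever this number is an integer. On these plants, noiseless linear rules can be worse than optimal by an arbitrarily large factor. With perfect measurements and nonsingular covariances, rules with memory need only $d$ variables in total, while memoryless rules can still need the same worst-case rate in the associated communication game.

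## I. Introduction

An attacker who takes over a control loop depends on the sensor for information about the state. By committing to an encoding of its measurements, the sensor can influence the attacker's estimate, and through it the attack. Sayin and Başar [1] solved this design problem for linear quadratic Gaussian (LQG) systems and *linear-plus-noise* signaling rules. They characterized the attainable covariances of the attacker's estimate by linear matrix inequalities, which reduces the design to a semi-definite program (SDP).

Their characterization relies on artificial noise. At each stage, their rule may draw one Gaussian variable for every uncertain direction of the state. They note that robustness to the attacker's type can make some noise necessary. This leaves two questions: how much noise does an optimal design need, and what does it cost to use less?

In a single stage, Bayesian persuasion [2] with a Gaussian state, quadratic costs and a known receiver is solved by a noiseless linear rule, as Tamura showed [3]. For several stages the literature contains conflicting answers. Sayin, Akyol and Başar [4] reported that noiseless linear rules can fail to be optimal in a two-stage game. Their later work [5] asserts that memoryless noiseless linear rules are optimal for a known receiver over any horizon. On that basis, [1] attributes the need for noise to robustness; see also the overview [6]. To our knowledge, no earlier work gives a nontrivial bound on the amount of noise needed per stage.

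The power of the noise is not a useful measure, because signals can be rescaled. We count its dimension instead. Let $d$ bound the effective dimension of the plant, defined in Section II, and put
$$\rho:=\frac{2d-1}{5}.$$
Our contributions, all within the class of linear-plus-noise rules, are as follows.

- Every instance has an optimal rule that draws at most $\rho\kappa+|\Omega|$ variables (Theorem 1). The number of attacker types enters only through a term independent of the horizon.
- For $d\ge3$, one known attacker type can force $\lfloor\rho\rfloor\kappa-O(1)$ variables on a plant with singular process noise, even with unlimited memory (Theorem 2). The excess cost grows linearly with the shortfall, and noiseless linear rules have no finite approximation ratio.
- With perfect measurements and nonsingular covariances, memory reduces the total to $d$ variables (Corollary 1). Without memory, the rate $\lfloor\rho\rfloor$ can still be necessary in the communication game of [5] (Theorem 3). This settles the conflict above in favor of [4].

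The upper bound starts from the perturbation argument of Barvinok [7] and Pataki [8] for ranks of SDP solutions. That argument alone allows a rate of about $(\sqrt2-1)d$. A second count, which couples consecutive stages, lowers the rate to $\rho$. Our construction makes both counts tight when $\rho$ is an integer.

Section II states the model. Sections III and IV give the upper and lower bounds. Section V works through the smallest cases, and Section VI concludes. The appendices contain a comparison with earlier work and all proofs.

*Notation:* A prime denotes the transpose, $M^\dagger$ the pseudo-inverse, $\operatorname{ran}M$ the range and $\|M\|_F$ the Frobenius norm. We write $\|x\|_Q^2=x'Qx$ and $a^+=\max\{a,0\}$. The vector $x_{1:k}$ stacks $x_1,\dots,x_k$. The span of a collection of random vectors is the span of their entries in $L^2$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $d$.

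## II. Problem Formulation

We use the model of [1]. For $k=1,\dots,\kappa$,
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^m$. The vectors $x_1,w_k,v_k$ are independent centered Gaussians with possibly singular covariances $\Sigma_1,\Sigma_w,\Sigma_v$. Measurements are *perfect* if $y_k=x_k$.

### A. Defense Model

The sensor commits to a rule $\eta$ of the form
$$s_k=L_k'y_{1:k}+\vartheta_k\in\mathbb R^m,\qquad \vartheta_k\sim\mathcal N(0,\Theta_k),\tag{1}$$
where the $\vartheta_k$ are independent of each other and of $x_1,w,v$. Throughout, "rule" means a rule of this form, and optimality refers to this class. The *noise count* of $\eta$ is
$$\nu(\eta):=\sum_{k=1}^\kappa\operatorname{rank}\Theta_k .$$
A rule is *noiseless* if $\nu(\eta)=0$.

### B. Attack Model

The input is chosen either by the system's controller, of type $\omega_o$, or by an attacker whose type lies in a finite set $\Omega$. Type $\omega$ knows $\eta$. It chooses each $u_k$ as a measurable function of $s_{1:k}$ to minimize
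$$\sum_{k=1}^\kappa \mathbb E\|x_{k+1}\|_{Q^\omega}^2+\mathbb E\|u_k\|_{R^\omega}^2,\qquad Q^\omega\succeq O,\quad R^\omega\succ O.$$
We write $Q,R$ for the weights of $\omega_o$, and $x^\omega_k,u^\omega_k$ for the trajectory under the best response of type $\omega$.

### C. Game Model

The sensor guards against the worst distribution over types, so its cost is
$$U_S(\eta)=\max\Big\{\sum_k\big(\mathbb E\|x^{\omega_o}_{k+1}\|_Q^2+\mathbb E\|u_k^{\omega_o}\|_R^2\big),\ \max_{\omega\in\Omega}\sum_k\mathbb E\|x^\omega_{k+1}\|_Q^2\Big\}.\tag{2}$$
Let $U_S^*$ be its minimum over all rules.

Let $x^o_k,y^o_k,s^o_k$ be the *control-free* state, measurement and signal, obtained by setting $u\equiv0$. The difference $s_k-s_k^o$ is linear in $u_{1:k-1}$. By induction, $s_{1:k}$ and $s^o_{1:k}$ generate the same $\sigma$-field under every control policy.

**Definition (Effective Dimension).** The effective dimension of the plant is the largest rank, over $k\ge1$, of the covariance of the predictor $\mathbb E\{x^o_{k+1}\mid y^o_{1:k}\}$. It is at most $m$.

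We also consider the *communication game* of [5]. There the sensor perfectly observes an uncontrolled Gauss–Markov state $z_k$. One known receiver minimizes $\sum_k\mathbb E\|z_k-u_k\|^2$, and the sensor's cost $U_S$ is $\sum_k\mathbb E\|Q_Sz_k+R_Su_k\|^2$.

## III. Reducing the Noise

We first find the noise needed to induce a given sequence of covariances. We then choose an optimal sequence for which this amount is small.

Call a process $\{z_k\}$ with at most $m$ entries a *statistic with transition matrix $G$* if each $z_k$ is linear in $y^o_{1:k}$ and $z_{k+1}-Gz_k$ is independent of $y^o_{1:k}$. The predictor is a statistic with $G=A$.

A rule is *memoryless* in $z$ if $s^o_k$ is a linear function of $z_k$ plus $\vartheta_k$. Under perfect measurements the predictor is $Ax_k^o$, so a rule that is memoryless in the predictor can be implemented from the current state alone, as in [1].

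Given a statistic and a rule, put $\hat z_k=\mathbb E\{z_k\mid s_{1:k}\}$ and $\hat z_0=0$. The covariances of the estimation error and of the update are
$$D_k=\operatorname{cov}\{z_k-\hat z_k\},\qquad E_k=\operatorname{cov}\{\hat z_k-G\hat z_{k-1}\}.$$
Put $W_k=\operatorname{cov}\{z_{k+1}-Gz_k\}$. Let $\Psi$ be the compact convex set of sequences of positive semi-definite matrices satisfying
$$D_1+E_1=\operatorname{cov}\{z_1\},\qquad D_{k+1}+E_{k+1}=GD_kG'+W_k .\tag{3}$$
This is the constraint set of [1, Proposition 1] in different variables.

**Lemma 1.** Take the predictor as the statistic. There are affine functions $f_\omega$, for $\omega\in\Omega\cup\{\omega_o\}$, such that $U_S(\eta)=\max_\omega f_\omega(D_1,\dots,D_\kappa)$ for every rule.

For $(D,E)\in\Psi$, define
$$p_k=\operatorname{rank}D_k,\qquad q_k=\operatorname{rank}E_k,\qquad t_k=\operatorname{rank}(D_k+E_k),$$
$$r_k=p_k+q_k-t_k=\dim(\operatorname{ran}D_k\cap\operatorname{ran}E_k).$$
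Also let $\ell_k=\operatorname{rank}\operatorname{cov}\{y^o_{1:k}\}$.

**Proposition 1 (Noise Needed by a Covariance Sequence).** Every rule induces a point of $\Psi$. Conversely, fix $(D,E)\in\Psi$.

1. Some memoryless rule induces $(D,E)$ with $\operatorname{rank}\Theta_k=r_k$ for all $k$. Every memoryless rule inducing it has $\operatorname{rank}\Theta_k\ge r_k$.
2. The least noise count among all rules inducing $(D,E)$ is
$$\max_{k\le\kappa}\Big(p_k+\sum_{j\le k}q_j-\ell_k\Big)^+ .\tag{4}$$

The construction in part 1 is that of [1]. In part 2, the sensor replaces fresh noise by parts of old measurements that are undisclosed and no longer relevant.

**Theorem 1 (Upper Bound).** Suppose that the effective dimension is at most $d$, where $d\ge1$. Then some optimal rule is memoryless in the predictor and satisfies
$$\nu(\eta)\le\frac{2d-1}{5}\,\kappa+|\Omega| .$$
In a communication game with state dimension at most $d$, some optimal rule is memoryless in the state and satisfies this bound without the term $|\Omega|$.

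If the measurements supply enough fresh randomness, memory helps much more. We have $p_k,q_k\le d$, so (4) gives the following.

**Corollary 1.** If the effective dimension is at most $d$ and $\ell_k\ge kd$ for all $k$, then some optimal rule has $\nu(\eta)\le d$. In particular, the effective dimension bounds the total noise needed under perfect measurements with $\Sigma_1,\Sigma_w\succ O$.

## IV. A Matching Lower Bound

We construct a process with one part that the sensor wants to reveal and another on which it wants to give no update. Doing both requires the prediction errors of the two parts to be uncorrelated. This requirement will determine, in advance, the error covariance of all remaining coordinates.

Fix $d\ge3$ and set
$$n_1=\lfloor\rho/2\rfloor+1,\qquad n_2=\lfloor\rho\rfloor-n_1,\qquad d_0=3n_1+2n_2 .$$
Then $0\le n_2<n_1$ and $d_0=\lceil(5\lfloor\rho\rfloor+1)/2\rceil\le d$.

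Split $z\in\mathbb R^{d_0}$ into blocks $z^1,\dots,z^5$ of sizes $n_1,n_2,n_1,n_2,n_1$. Empty blocks are omitted. Let $\Pi_5$ select block 5, and let $\Pi_{34}$ select blocks 3 and 4.

Let $J_0$ consist of columns $1,\dots,n_2$ of $I_{n_1}$, and let $J_1$ consist of columns $2,\dots,n_2+1$. Define
$$F_3=\begin{bmatrix}I&J_0&I\end{bmatrix},\qquad F_5=\begin{bmatrix}I&J_1&-I-J_1J_0'\end{bmatrix}.$$
Both have full row rank, and $F_5F_3'=O$. Let $F_2$ have $n_2$ orthonormal rows, orthogonal to the rows of $F_3$ and $F_5$.

For a gain $g>1$, a matrix $K$ and $\epsilon\in\{0,\frac12\}$, consider
$$z_{k+1}=g\begin{bmatrix}z^3_k\\F_2\phi_k\\F_3\phi_k\\z^2_k\\F_5\phi_k\end{bmatrix}+Kz^5_k+\sqrt\epsilon\,\tilde\xi_k,\qquad \phi_k=\begin{bmatrix}z_k^1\\z_k^4\\\xi_k\end{bmatrix}.\tag{5}$$
Here $\xi_k\in\mathbb R^{n_1}$ and $\tilde\xi_k\in\mathbb R^{d_0}$ are standard Gaussian vectors, all independent of each other and of $z_1$. The transition matrix is $G=gG_0+K\Pi_5$, where $G_0z_k$ is the first bracket in (5) evaluated at $\xi_k=0$.

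Put $\Phi=g^2F_3F_3'+\epsilon I$, and define
$$D^*=\operatorname{diag}\{I,\ (1-\epsilon)g^{-2}I,\ \Phi,\ I,\ O\},$$
$$P^*=\operatorname{diag}\{g^2\Phi+\epsilon I,\ (g^2+\epsilon)I,\ \Phi,\ I,\ g^2F_5F_5'+\epsilon I\}.$$
Let $E^*=P^*-D^*$ and $z_1\sim\mathcal N(0,P^*)$. The sensor's two aims are expressed by the penalty
$$\pi=\sum_{k=1}^\kappa\pi_k,\qquad \pi_k=\operatorname{Tr}\{\Pi_5D_k\Pi_5'\}+\operatorname{Tr}\{\Pi_{34}E_k\Pi_{34}'\}\ge0 .$$

**Lemma 2.** The constant sequence $(D^*,E^*)$ belongs to $\Psi$ and has $\pi=0$. Moreover, $\operatorname{rank}D^*=2n_1+2n_2$ and $\operatorname{rank}E^*=2n_1+n_2$.

Call stage $k$ *deficient* if $p_k<2n_1+2n_2$ or $q_k<2n_1+n_2$. The main step is to show that deficient stages are costly, uniformly in the horizon.

**Proposition 2 (Rigidity).** There are $g>1$ and $K$, depending only on $d$, with the following properties. All eigenvalues of $G$ equal $\frac12$. For $\epsilon\in\{0,\frac12\}$, every $\kappa$ and every $(D,E)\in\Psi$, the number of deficient stages is $\lesssim1+\pi$.

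With $\epsilon=0$, the process receives only $n_1$ new random dimensions per stage. A non-deficient stage discloses at least $2n_1+n_2$ new dimensions. The sensor must supply the difference, which is $\lfloor\rho\rfloor$.

**Theorem 2 (Lower Bound with Unlimited Memory).** For every $d\ge3$, there are constants $c_1,c_2>0$, one attacker type, and a stable time-invariant plant with perfect measurements, singular $\Sigma_w$ and effective dimension at most $d$, such that the following holds. For every $\delta>0$, there are weights $Q\succeq O$ and $R\succ O$ for which
$$0<U_S^*\le c_2\delta\kappa,\qquad U_S(\eta)-U_S^*\ge c_1\big(\lfloor\rho\rfloor\kappa-\nu(\eta)\big)-c_2$$
for all horizons $\kappa$ and all rules $\eta$ of the form (1).

Theorems 1 and 2 give the first claim below. The second follows from Theorem 2 by taking $\nu(\eta)=0$, $\kappa\ge2c_2/c_1$ and $\delta$ small.

**Corollary 2 (Worst-Case Noise Rate).** Let $d\ge3$. Consider the infimum of all $\alpha$ such that every game of effective dimension at most $d$ has optimal rules with $\nu\le\alpha\kappa+o(\kappa)$. This number lies in $[\lfloor\rho\rfloor,\rho]$, and equals $(2d-1)/5$ when $d\equiv3\pmod 5$.

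Furthermore, the ratio between the best cost of a noiseless rule and $U_S^*$ is unbounded, already over games with $d=3$ and $|\Omega|=1$.

By Corollary 1, Theorem 2 cannot hold with nonsingular covariances. For memoryless rules in the communication game, no singularity is needed.

**Theorem 3 (Lower Bound for Memoryless Rules).** For every $d\ge3$, there are constants $c_1,c_2>0$ and a time-invariant communication game with the following properties. Its state dimension is at most $d$, its transition matrix is stable and invertible, and its initial and process covariances are positive definite. For every $\kappa$, every memoryless rule satisfies
$$U_S(\eta)-U_S^*\ge c_1\,\#\{k:\operatorname{rank}\Theta_k<\lfloor\rho\rfloor\}-c_2 .$$

## V. Illustrative Examples

For $d=3$, we have $n_1=1$ and $n_2=0$. Take $g=2$ and $\epsilon=0$. Apart from the term $Kz_k^5$, the process is
$$z^1_{k+1}=2z^3_k,\qquad z^3_{k+1}=2(z^1_k+\xi_k),\qquad z^5_{k+1}=2(z^1_k-\xi_k).$$
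The sensor wants to reveal $z^5$ while giving no update on $z^3$. If $z_k^5$ is known, the prediction errors of $z^3_{k+1}$ and $z^5_{k+1}$ have covariance $4(\operatorname{var}\{z_k^1\mid s_{1:k}\}-1)$. Zero penalty therefore requires the conditional variance of $z^1_k$ to be exactly $1$ for $k<\kappa$.

Here $P^*=\operatorname{diag}\{32,8,8\}$, so zero penalty is attained by sending
$$s_k=(z^5_k,\ z^1_k+\vartheta_k),\qquad\operatorname{var}\{\vartheta_k\}=32/31 .$$
This rule discloses two new dimensions per stage, while the plant produces only one. No linear use of memory can sustain this without noise.

For $d=8$, we have $n_1=2$ and $n_2=1$. The sensor reveals two coordinates and gives no update on three, so six cross-covariances must vanish at each stage. These conditions determine the six entries of the symmetric $3\times3$ error covariance of $(z^1,z^2)$. That covariance is positive definite and strictly below the corresponding block of $P^*$. All three coordinates therefore need noise, matching $\rho=3$.

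## VI. Concluding Remarks

The noise in the design of [1] can always be reduced to an average of $(2d-1)/5$ variables per stage, plus one variable per attacker type over the whole horizon. In general it cannot be reduced below the integer part of that rate. The source of this persistent need is the dynamics: the sensor adds noise to prepare the correlations that later disclosures require.

Three limitations remain. First, for $d\not\equiv3\pmod5$, the bounds on the rate differ by a fraction less than one. Second, Theorem 2 is tight in the effective dimension: its plant has $5d_0$ state coordinates, because it stores delayed states and inputs. Only Theorem 3 is tight in the state dimension itself. Third, the lower bounds concern rules of the form (1) and say nothing about nonlinear encoders.

## Appendix A. Novelty Relative to References [1], [4] and [5]

The set $\Psi$, the affine form of the cost and the realization by memoryless linear-plus-noise rules come from [1] and [5]. The observation that noise can help against a known receiver is due to [4]. What is new here is formula (4), the rate $\rho$ and its matching construction, and the bounds on the excess cost.

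Theorem 3 satisfies the standing assumptions of [5] and contradicts its assertion that memoryless noiseless rules are optimal. The argument in the preprint of [5] claims that every extreme point of $\Psi$ is described by idempotent matrices, which means $r_k=0$ for all $k$. When it tests extremality at one stage, it lets the next covariance vary as a nonlinear function of the current one. Extremality has to be tested along straight lines, so that step fails.

The SDP value in [5] is nevertheless correct for the communication game, since [1, Proposition 1] attains it with noise. The equivalence results of [1] are unaffected.

## Appendix B. Proof of Lemma 1

The receiver's information does not depend on its policy. Completion of squares, as in [1, Section III], therefore gives the almost surely unique best response
$$u^\omega_k=-(B'\tilde Q^\omega_{k+1}B+R^\omega)^{-1}B'\tilde Q^\omega_{k+1}A\,\mathbb E\{x_k^\omega\mid s_{1:k}\},$$
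where the Riccati matrices $\tilde Q^\omega_k$ do not depend on $\eta$.

By the tower property, $A\,\mathbb E\{x^o_k\mid s_{1:k}\}=\hat z_k$. By induction, $u_k^\omega$ and $x^\omega_{k+1}-x^o_{k+1}$ are then linear in $\hat z_{1:k}$, with coefficients independent of $\eta$. For $j\le k$,
$$\mathbb E\{x^o_{k+1}\hat z_j'\}=\mathbb E\{\hat z_k\hat z_j'\}=A^{k-j}(\operatorname{cov}\{z_j\}-D_j).$$
Hence each sum in (2) is affine in $(D_1,\dots,D_\kappa)$. ∎

## Appendix C. Proof of Proposition 1

We work with control-free signals. Let $e_k=z_k-G\hat z_{k-1}$. This vector is orthogonal to the past signals. Its covariance $P_k$ is $\operatorname{cov}\{z_1\}$ for $k=1$, and $GD_{k-1}G'+W_{k-1}$ otherwise. It is the sum of the error $z_k-\hat z_k$ and the update $\hat z_k-G\hat z_{k-1}$, which are orthogonal. This proves (3).

*Part 1.* Under a memoryless rule, the error and the update lie in the span of $e_k$ and $\vartheta_k$. Hence $p_k+q_k\le t_k+\operatorname{rank}\Theta_k$.

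For the construction, suppose that the targets have been met before stage $k$. Since $O\preceq E_k\preceq P_k$, we can write
$$P_k=MM',\qquad E_k=M\operatorname{diag}\{\lambda_i\}M',$$
where $M$ has full column rank and $\lambda_i\in[0,1]$. Exactly $r_k$ of the $\lambda_i$ lie in $(0,1)$. For each $i$ with $\lambda_i>0$, send
$$\sqrt{\lambda_i}\,(M^\dagger z_k)_i+\sqrt{1-\lambda_i}\,\beta_i,\tag{6}$$
where the $\beta_i$ are independent standard Gaussians. Only $r_k$ of them appear. Set the other signal entries to zero.

Modulo past signals, $z_k$ may be replaced by $e_k$ in (6). The resulting $q_k$ variables are orthonormal and orthogonal to the past signals. The projection of $e_k$ onto them has covariance $M\operatorname{diag}\{\lambda_i\}M'=E_k$, as required.

*Part 2.* The updates at stages $1,\dots,k$ and the error at stage $k$ span mutually orthogonal spaces. All lie in the span of $y^o_{1:k}$ and $\vartheta_{1:k}$. Thus
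$$p_k+\sum_{j\le k}q_j\le\ell_k+\nu(\eta),$$
which proves the lower bound.

For attainment, note that (6) only needs the $\beta_i$ to be orthonormal elements of the underlying Gaussian space, orthogonal to $e_k$ and to the past signals. Suppose inductively that $\nu_{k-1}$ fresh variables have been drawn, that they lie in the span of past measurements and signals, and that the past signals span $\sum_{j<k}q_j$ dimensions.

The span of $y^o_{1:k}$ and $s^o_{1:k-1}$ then has dimension $\ell_k+\nu_{k-1}$. Inside it, the orthogonal complement of $e_k$ and the past signals has dimension
$$h_k=\ell_k+\nu_{k-1}-t_k-\sum_{j<k}q_j .$$
Choose $\min\{r_k,h_k\}$ of the $\beta_i$ from this complement, and draw the others afresh.

Each reused $\beta_i$ is a linear function of measurements plus a linear function of past signals. Dropping the latter term from (6) leaves the span of the signals unchanged and gives a rule of the form (1). Each fresh $\beta_i$ can be recovered from its signal entry and the measurements, so the induction continues. Finally,
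$$\nu_k=\nu_{k-1}+(r_k-h_k)^+=\max\Big\{\nu_{k-1},\ p_k+\sum_{j\le k}q_j-\ell_k\Big\}.$$
With $\nu_0=0$, this gives (4). ∎

## Appendix D. Proof of Theorem 1

By Lemma 1 and Proposition 1, it suffices to find a minimizer of $\max_\omega f_\omega$ on $\Psi$ with $\sum_kr_k\le\rho\kappa+|\Omega|$.

Fix any minimizer. Let $\Psi_0\subset\Psi$ consist of the points at which the $|\Omega|$ differences $f_\omega-f_{\omega_o}$ have the same values as at that minimizer. On the compact convex set $\Psi_0$, the objective equals $f_{\omega_o}$ plus a constant. Hence some extreme point $(D,E)$ of $\Psi_0$ is optimal.

Let $\mathcal T$ be the space of sequences of symmetric matrices $(X_k,Y_k)_{k=1}^\kappa$ satisfying
$$\operatorname{ran}X_k\subset\operatorname{ran}D_k,\qquad\operatorname{ran}Y_k\subset\operatorname{ran}E_k,\qquad X_k+Y_k=GX_{k-1}G',$$
with $X_0=O$. Adding a sufficiently small positive or negative multiple of such a sequence to $(D,E)$ gives a point of $\Psi$. If $\dim\mathcal T>|\Omega|$, some nonzero element would also preserve all the differences, contradicting extremality. Thus $\dim\mathcal T\le|\Omega|$.

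Put $a_k=t_k-q_k$, $b_k=t_k-p_k$ and $\tau(j)=j(j+1)/2$. Since $P_k=D_k+E_k\preceq\operatorname{cov}\{z_k\}$, we have
$$a_k+b_k+r_k=t_k\le d.$$
By (3), we also have $G\operatorname{ran}D_{k-1}\subset\operatorname{ran}P_k$.

*First count.* Stage $k$ contributes $\tau(p_k)+\tau(q_k)$ unknowns. All terms of its matrix equation have range in $\operatorname{ran}P_k$, so it imposes at most $\tau(t_k)$ scalar conditions. Since
$$\tau(p_k)+\tau(q_k)-\tau(t_k)=\tau(r_k)-a_kb_k,$$
we obtain
$$\sum_k\big(\tau(r_k)-a_kb_k\big)\le|\Omega| .\tag{7}$$

*Second count.* For $k<\kappa$, let
$$\mathcal K_k=\{v\in\operatorname{ran}D_k\cap\operatorname{ran}E_k:\ Gv\in\operatorname{ran}E_{k+1}\}.$$
The space $\operatorname{ran}E_{k+1}$ has codimension $a_{k+1}$ in $\operatorname{ran}P_{k+1}$, so $\dim\mathcal K_k\ge r_k-a_{k+1}$. Let $\mathcal K_\kappa=\operatorname{ran}D_\kappa\cap\operatorname{ran}E_\kappa$.

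Each $v\in\mathcal K_k$ gives an element of $\mathcal T$: set $X_k=vv'$, $Y_k=-vv'$ and, if $k<\kappa$, $Y_{k+1}=Gvv'G'$, with all other terms zero. As $v$ ranges over bases of the spaces $\mathcal K_k$, these elements have linearly independent $X$-components. Therefore
$$\sum_k(r_k-a_k)\le|\Omega| .\tag{8}$$

*Combining the counts.* Let $d\ge3$, so that $\rho\ge1$. Since $d=(5\rho+1)/2$, expansion gives the identity
$$\tau(r)-a(d-a-r)+\frac{\rho-1}{2}(r-a)=\frac{5\rho}{2}(r-\rho)+\frac{(r+a-2\rho)^2+(a-\rho)^2}{2}.$$
Add $(\rho-1)/2$ times (8) to (7), and use $b_k\le d-a_k-r_k$. The identity yields
$$\sum_k(r_k-\rho)\le\frac{\rho+1}{5\rho}|\Omega|\le|\Omega|.$$

For $d=2$, we have $\tau(r_k)-a_kb_k\ge2r_k-1$, so (7) gives $\sum_kr_k\le(\kappa+|\Omega|)/2$. For $d=1$, we have $a_kb_k=0$, so $\sum_kr_k\le|\Omega|$. Both bounds imply the claim.

In the communication game, take the state as the statistic. The receiver plays $u_k=\hat z_k$, so the cost is a single affine function of $D$. The same proof applies with $|\Omega|$ replaced by $0$. ∎

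## Appendix E. Proof of Lemma 2

Evaluate (5) with $z_k$ replaced by a $\mathcal N(0,D^*)$ vector. Then $z_k^5=0$ and $\operatorname{cov}\{\phi_k\}=I$, and the vectors $\phi_k,z_k^2,z_k^3$ are independent. The row spaces of $F_2,F_3,F_5$ are mutually orthogonal, so the five output blocks are independent. Their covariances are the blocks of $P^*$. Hence $GD^*G'+W_k=P^*=D^*+E^*$.

Since $g>1$ and $\Phi\succeq2I$, blocks 1, 2 and 5 of $E^*$ are positive definite, while blocks 3 and 4 vanish. The first four blocks of $D^*$ are positive definite, and the fifth vanishes. All claims follow. ∎

## Appendix F. Proof of Proposition 2

We use the following rows of $G_0$:
$$(G_0z)^1=z^3,\quad(G_0z)^3=z^1+J_0z^4,\quad(G_0z)^4=z^2,\quad(G_0z)^5=z^1+J_1z^4 .\tag{9}$$
Let $\mathcal U$ be the space of complex symmetric $d_0\times d_0$ matrices whose fifth block row and column vanish. For $\lambda\in\mathbb C$ and $X\in\mathcal U$, define
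$$\mathcal L(\lambda)X=\Pi_{34}(X-\lambda G_0XG_0').$$

*Step 1: $\mathcal L(\lambda)$ is injective for all but finitely many $\lambda$.* Suppose not. Then $\mathcal L$ has a nontrivial kernel over the field of rational functions in $\lambda$. Clearing denominators and dividing by a power of $\lambda$, we obtain a polynomial $\sum_{j\ge0}\lambda^jX_j$ in the kernel, with $X_j\in\mathcal U$ and $X_0\ne O$.

Put $M_j=G_0X_jG_0'$. Comparing coefficients gives
$$\Pi_{34}X_0=O,\qquad\Pi_{34}X_{j+1}=\Pi_{34}M_j\quad(j\ge0).$$
Thus $X_0$ is supported on block rows and columns 1 and 2. Write blocks with superscripts. Since $X_{j+1}\in\mathcal U$, we have $M_j^{35}=O$ and $M_j^{45}=O$ for all $j$.

By (9), $M_0^{35}=X_0^{11}$ and $M_0^{45}=X_0^{21}$, so both of these blocks vanish. It remains to consider $T:=X_0^{22}$. Again by (9),
$$X_1^{44}=M_0^{44}=T,\qquad X_1^{41}=M_0^{41}=X_0^{23}=O.$$
Consequently,
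$$O=M_1^{35}=X_1^{11}+J_0TJ_1'.$$
Since $X_1^{11}$ and $T$ are symmetric, $J_0TJ_1'=J_1TJ_0'$. Multiply this identity on the left by $(1,s,\dots,s^{n_1-1})$ and on the right by $(1,t,\dots,t^{n_1-1})'$. We obtain
$$(t-s)\sum_{i,j}T_{ij}s^{i-1}t^{j-1}=0\quad\text{for all }s,t .$$
Hence $T=O$ and $X_0=O$, a contradiction.

*Step 2: choice of $g$.* By Step 1, we can choose $g>1$ so that $\mathcal L(\lambda)$ is injective on the whole circle $|\lambda|=g^2$. By compactness,
$$\|X\|_F\lesssim\|\mathcal L(\lambda)X\|_F\qquad(X\in\mathcal U,\ |\lambda|=g^2).\tag{10}$$

*Step 3: choice of $K$.* Suppose that $G_0v=\mu v$ and $v^5=0$. By (9),
$$v^3=\mu v^1,\qquad v^2=\mu v^4,\qquad v^1=-J_1v^4,\qquad\big(J_0+(\mu^2-1)J_1\big)v^4=0 .$$
The first $n_2$ rows of the last matrix form a triangular matrix with unit diagonal. Thus $v^4=0$, and then $v=0$.

We use two standard facts [9]. A pair is observable if no eigenvector of its transition matrix lies in the kernel of its output matrix. For an observable pair, output injection can assign any real monic characteristic polynomial of the right degree. Hence $(gG_0,\Pi_5)$ is observable, and we can choose a real $K$ so that all eigenvalues of $G$ equal $\frac12$.

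It follows that $\operatorname{cov}\{z_k\}$ is bounded uniformly in $k$. Since $D_k+E_k\preceq\operatorname{cov}\{z_k\}$, so are $D_k$ and $E_k$, uniformly over $\Psi$ and $\kappa$.

*Step 4: a small penalty forces proximity to $(D^*,E^*)$.* Fix $(D,E)\in\Psi$. For $M\succeq O$ and any matrix $\Pi$,
$$\|\Pi M\|_F^2\le\lambda_{\max}(M)\operatorname{Tr}\{\Pi M\Pi'\}.$$
Hence
$$\|\Pi_5D_k\|_F^2+\|\Pi_{34}E_k\|_F^2\lesssim\pi_k .\tag{11}$$

Write $D_k-D^*=X_k+N_k$, where $X_k\in\mathcal U$ and $N_k$ consists of the fifth block row and column of $D_k$. By (11), $\|N_k\|_F^2\lesssim\pi_k$. Set $X_k=N_k=O$ and $\pi_k=0$ for $k\notin\{1,\dots,\kappa\}$. By (3) and Lemma 2,
$$X_k+N_k+(E_k-E^*)=G(X_{k-1}+N_{k-1})G'\qquad(1\le k\le\kappa).\tag{12}$$

Define $Z_k=\Pi_{34}(X_k-g^2G_0X_{k-1}G_0')$. We have $\Pi_{34}E^*=O$, and $GXG'=g^2G_0XG_0'$ for $X\in\mathcal U$. So for $1\le k\le\kappa$, (12) gives
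$$Z_k=\Pi_{34}(GN_{k-1}G'-N_k-E_k),\qquad\|Z_k\|_F^2\lesssim\pi_{k-1}+\pi_k .$$
Step 3 gives $\|Z_{\kappa+1}\|_F^2\lesssim1$, and all other $Z_k$ vanish.

For every real $\theta$,
$$\sum_kZ_ke^{ik\theta}=\mathcal L(g^2e^{i\theta})\sum_kX_ke^{ik\theta}.$$
Parseval's identity and (10) yield
$$\sum_k\|X_k\|_F^2\lesssim\sum_k\|Z_k\|_F^2\lesssim1+\pi.$$
Using (12) once more,
$$\sum_k\big(\|D_k-D^*\|_F^2+\|E_k-E^*\|_F^2\big)\lesssim1+\pi .\tag{13}$$

*Step 5: counting deficient stages.* Let $\sigma>0$ be the smallest positive eigenvalue of $D^*$ or $E^*$, over both values of $\epsilon$. If $\operatorname{rank}D_k<\operatorname{rank}D^*$, some unit vector lies in $\operatorname{ran}D^*\cap\ker D_k$. Then $\|D_k-D^*\|_F\ge\sigma$. The same argument applies to $E_k$. Each deficient stage therefore contributes at least $\sigma^2$ to the left side of (13). ∎

## Appendix G. Proof of Theorem 2

Take (5) with $\epsilon=0$, and take $g,K$ from Proposition 2. Let the input be $u_k=(u^a_k,u^b_k)\in\mathbb R^{d_0}\times\mathbb R^{d_0}$. Let the perfectly measured state be
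$$x_k=(z_k,\ z_{k-1},\ u^a_{k-1},\ u^a_{k-2},\ u^b_{k-1}),$$
where terms with nonpositive time index are zero.

This is a time-invariant plant whose transition matrix has only the eigenvalues $\frac12$ and $0$. Its predictor is $(Gz_k,z_k,0,0,0)$, so its effective dimension is at most $d_0\le d$. The process $z_k$ is a statistic, and we define $\hat z_k,D_k,E_k$ and $\pi$ with respect to it. Since $y^o_{1:\kappa}$ is linear in $z_1$ and $\xi_{1:\kappa-1}$,
$$\ell_\kappa\le d_0+n_1(\kappa-1).\tag{14}$$

Give the attacker the weights
$$\|x_{k+1}\|^2_{Q^\omega}=\|u^a_k-2z_k\|^2,\qquad R^\omega=I.$$
Its inputs affect neither $z$ nor its information. Its best response is therefore $u_k^a=\hat z_k$ and $u_k^b=0$.

Give the system the weights $R=\delta I$ and
$$\|x_{k+1}\|_Q^2=\|\Pi_5(z_k-u^a_k)\|^2+\|\Pi_{34}(u^a_k-Gu^a_{k-1})\|^2+2\delta\|z_k-u^b_k\|^2 .$$
The attacker's term in (2) then equals $\pi+2\delta\sum_k\mathbb E\|z_k\|^2$.

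The system's controller could play $u_k^a=u_k^b=\hat z_k$. Its cost would be
$$\pi+2\delta\sum_k\big(\mathbb E\|z_k-\hat z_k\|^2+\mathbb E\|\hat z_k\|^2\big),$$
which is the same number. Its best response costs no more. Hence, for every rule,
$$U_S(\eta)=\pi+2\delta\sum_k\mathbb E\|z_k\|^2 .$$
By Lemma 2 and Proposition 1, some rule has $\pi=0$. Thus $U_S(\eta)-U_S^*=\pi$, and stability gives $0<U_S^*\lesssim\delta\kappa$.

Let $b$ be the number of deficient stages under $\eta$. By (4) and (14),
$$\nu(\eta)\ge\sum_kq_k-\ell_\kappa\ge(2n_1+n_2)(\kappa-b)-d_0-n_1(\kappa-1).$$
Since $n_1+n_2=\lfloor\rho\rfloor$, Proposition 2 gives
$$\lfloor\rho\rfloor\kappa-\nu(\eta)\lesssim1+b\lesssim1+U_S(\eta)-U_S^* .$$
The constants depend on neither $\delta$ nor $\kappa$. Rearranging proves the theorem. ∎

## Appendix H. Proof of Theorem 3

Take (5) with $\epsilon=\frac12$, and take $g,K$ from Proposition 2. Then $G$ is stable and invertible, $P^*\succ O$, and the process covariance is at least $\frac12I$. Let the sensor's stage cost be
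$$\|\Pi_5(z_k-u_k)\|^2+\|\Pi_{34}u_k\|^2+\|\Pi_{34}G(z_k-u_k)\|^2 .$$
The receiver plays $u_k=\hat z_k$. Put $\psi_k=\mathbb E\|\Pi_{34}G\hat z_k\|^2$, so that $\psi_0=0$. By orthogonality,
$$\mathbb E\|\Pi_{34}\hat z_k\|^2=\operatorname{Tr}\{\Pi_{34}E_k\Pi_{34}'\}+\psi_{k-1},$$
$$\mathbb E\|\Pi_{34}G(z_k-\hat z_k)\|^2=\mathbb E\|\Pi_{34}Gz_k\|^2-\psi_k .$$
Summing over $k$,
$$U_S(\eta)=\pi+\sum_k\mathbb E\|\Pi_{34}Gz_k\|^2-\psi_\kappa .$$
The middle term does not depend on $\eta$, and $0\le\psi_\kappa\lesssim1$. Since $\pi=0$ is attainable, we obtain $\pi\lesssim1+U_S(\eta)-U_S^*$.

At a non-deficient stage, part 1 of Proposition 1 shows that a memoryless rule has
$$\operatorname{rank}\Theta_k\ge p_k+q_k-d_0\ge n_1+n_2=\lfloor\rho\rfloor .$$
Every stage with $\operatorname{rank}\Theta_k<\lfloor\rho\rfloor$ is therefore deficient, and Proposition 2 completes the proof. ∎
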